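\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\DD}{\mathbb{D}}

\title{A short proof of the chi-square limit\\ for the data tilting confidence interval of the tail index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ameraoui, Dupuy and Boukhetala (2024) calibrate a confidence region for the tail index by the $\chi^2_1$ limit of a data tilting statistic. A short and complete proof of their theorem is given, under the same assumptions. One explicit vector of weights bounds the statistic both from above and from below, so the Lagrange multipliers never have to be estimated. One first-moment bound then reduces the problem to independent exponential variables. The asymptotic normality of the Hill estimator is not invoked, and ties are allowed.
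\end{abstract}

\section{Introduction}

Extreme value theory describes events that lie at the edge of the observed data or beyond it. For a heavy-tailed distribution, the frequency of such events is governed by the tail index, which is classically estimated from the largest observations by the method of \citet{hill}. General accounts are given in the books of \citet{beirlant} and \citet{dhf}.

Confidence regions for this index can be obtained by reweighting the sample. Empirical likelihood \citep[see][]{owen90,owen01} was used for this purpose by \citet{lupeng}, \citet{liqi} and, more recently, \citet{liang}. The related data tilting method \citep[see][]{hallyao} was applied to high quantiles by \citet{pengqi}. Starting from a Bayesian composite likelihood, \citet{adb} adapted that construction to the tail index. Their Theorem~1 states that the resulting statistic is asymptotically $\chi^2_1$. Its proof, given as a sketch, solves for two Lagrange multipliers in turn, finds the rate of each, and expands the statistic. The present work gives a proof in which all of these steps are replaced by one elementary inequality.

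Section~\ref{sec2} sets out the framework and the theorem. Section~\ref{sec3} states the two lemmas on which the proof rests and relates them to earlier arguments. Section~\ref{sec4} concludes, and all proofs are collected in the appendix.

\section{Confidence interval for the tail index}\label{sec2}

Let $X_1,\ldots,X_n$ be independent non-negative random variables with distribution function $F$, not necessarily continuous, and let $X_{n,1}\le\cdots\le X_{n,n}$ be their order statistics. Put $U(t)=\inf\{x:F(x)\ge 1-1/t\}$ for $t>1$. The true tail index is $\alpha_0>0$, and we assume the second-order condition
\begin{equation}\label{soc}
\lim_{t\to\infty}\frac{U(tx)/U(t)-x^{1/\alpha_0}}{A(t)}=x^{1/\alpha_0}\,\frac{x^\beta-1}{\beta}\qquad\text{for all }x>0.
\end{equation}
Here $\beta\le0$, and $(x^\beta-1)/\beta$ means $\log x$ when $\beta=0$. The function $A$ tends to $0$ and is eventually of constant sign, and $|A|$ is regularly varying with index $\beta$.\footnote{Equation (3) of \citet{adb} has $x^{-\alpha}$ and $x^{\alpha}$ in place of $x^{1/\alpha}$, and the inequality defining $U$ is reversed there. These are misprints for the standard condition; compare equation (5) of \citet{pengqi}.}

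For $1\le k<n$ and $\alpha>0$, define
\[
\delta_i=\mathbf 1_{\{X_i>X_{n,n-k}\}},\qquad
g_i(\alpha)=\delta_i\Big\{\alpha\log\frac{X_i}{X_{n,n-k}}-1\Big\}.
\]
Let $\DD(w)=\sum_{i=1}^n w_i\log(nw_i)$, with $0\log0=0$. The data tilting statistic is $\LL(\alpha)=2n\min_w\DD(w)$, where the minimum is taken under the constraints
\begin{equation}\label{con}
w_i\ge0,\qquad \sum_{i=1}^n w_i=1,\qquad \sum_{i=1}^n w_i\,g_i(\alpha)=0.
\end{equation}
We set $\LL(\alpha)=\infty$ if $X_{n,n-k}=0$, an event whose probability tends to $0$ when $k/n\to0$. The method of Lagrange multipliers suggests the weights
\begin{equation}\label{wts}
w_i(\lambda_1,\lambda_2)=\frac1n\exp\Big\{-1-\lambda_1-\frac{\lambda_2}{\alpha}\,g_i(\alpha)\Big\}.
\end{equation}
Displays \eqref{con} and \eqref{wts} are equations (9) and (10) of \citet{adb} in our notation.

\begin{theorem}[\citealp{adb}, Theorem 1]\label{main}
Suppose that \eqref{soc} holds and that $k=k_n$ satisfies $k\to\infty$, $k/n\to0$ and $\sqrt k\,A(n/k)\to0$. Take $\alpha=\alpha_0$. With probability tending to one, there is a unique pair $(\lambda_1,\lambda_2)$ for which the weights \eqref{wts} satisfy \eqref{con}, and $\LL(\alpha_0)=2n\,\DD\big(w(\lambda_1,\lambda_2)\big)$. Moreover,
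\[
\LL(\alpha_0)\xrightarrow{\ \mathcal D\ }\chi^2_1 .
\]
\end{theorem}

Consequently, if $q_\theta$ is the $(1-\theta)$-quantile of $\chi_1^2$, the region $I(\theta)=\{\alpha:\LL(\alpha)\le q_\theta\}$ contains $\alpha_0$ with probability tending to $1-\theta$.

The words ``with probability tending to one'' are implicit in the original statement and cannot be removed. No multipliers exist when the non-zero $g_i(\alpha_0)$ all have the same sign, and this has positive probability whenever $F$ has a positive density on $(0,\infty)$.

\section{Two bounds for the data tilting statistic}\label{sec3}

The first bound is deterministic.

\begin{lemma}\label{lem1}
Let $g_1,\ldots,g_n$ be real numbers, not all equal, and put
\[
S=\sum_{i=1}^n g_i,\qquad V=\sum_{i=1}^n\Big(g_i-\frac Sn\Big)^2,\qquad
v_i=-\frac SV\Big(g_i-\frac Sn\Big),\qquad \eta=\max_i|v_i|.
\]
Suppose that $\eta<1$. Then there is exactly one pair $(b,c)$ for which $w_i=e^{b+cg_i}/n$ is a probability vector with $\sum_i w_ig_i=0$. This vector minimizes $\DD$ among all probability vectors with $\sum_i w_ig_i=0$, and $\LL=2n\min\DD$ satisfies
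\begin{equation}\label{sand}
(1-\eta)\,\frac{S^2}{V}\ \le\ \LL\ \le\ (1+\eta)\,\frac{S^2}{V}.
\end{equation}
\end{lemma}

The same vector $v$ gives both halves of \eqref{sand}. The weights $(1+v_i)/n$ satisfy the constraints, which gives the upper bound. The tangents to $r\log r$ at the points $e^{v_i}$ give the lower bound.

The second bound is the only place where the tail assumptions are used.

\begin{lemma}\label{lem2}
Under the assumptions of Theorem~\ref{main}, the sample can be constructed and relabelled, for each $n$, so that $g_i(\alpha_0)=0$ for $i>k$ and
\[
\sum_{i=1}^k\big|g_i(\alpha_0)-\xi_i\big|=o_{\PP}(\sqrt k),
\]
where $\xi_1+1,\ldots,\xi_k+1$ are independent standard exponential variables.
\end{lemma}

\noindent\textbf{Relation to earlier proofs.}
The argument of \citet{adb} follows the proof of Theorem~4 in \citet{pengqi}. It expresses $\lambda_2$ through an inverse function, confines it to $(-k^{-1/4},k^{-1/4})$, improves this to $O_\PP(k^{-1/2})$, brackets $\lambda_1$, and finally expands $\LL$. It also takes as inputs the asymptotic normality of the Hill estimator and the limit of the mean squared log-excess. None of these steps or inputs is needed here.

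General reweighting theory offers other routes. \citet{owen90,owen01} bounds the multiplier of empirical likelihood and then expands it, and \citet{baggerly} extends the $\chi^2$ limit to a family of divergences that includes $\DD$. \citet{pengschick} obtain deterministic bounds for empirical likelihood, again from estimates of the multiplier. \citet[Remark 2.7]{hjort} compare the maximum of the dual function with the maximum of its quadratic approximation. Lemma~\ref{lem1} needs no estimate of an optimizer and no approximation over a neighbourhood, because both of its bounds are evaluations at one explicit point.

The closest approach is that of \citet{duchi} and \citet{namkoong}, who work directly with the weights. Theorem~1 of \citet{namkoong} covers $\DD$ and triangular arrays. Applied to the scores $\sqrt{n/k}\,g_i(\alpha_0)$, it would give the limit law once the three limits \eqref{three} below had been established. Its proof also starts from the least-squares weights $(1+v_i)/n$, which are those of Euclidean likelihood \citep[see][]{owen01}. These weights are therefore not new, and neither is the tangent inequality, which is ordinary weak duality. Our contribution is to use the two together. This replaces the general asymptotic theorem by the finite-sample inequality \eqref{sand}, and it yields the existence of the multipliers at the same time.

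Lemma~\ref{lem2} follows the textbook treatment of the Hill estimator \citep[proof of Theorem 3.2.5]{dhf}, with absolute values kept inside the sum and an extra term for ties. Couplings of this kind are studied systematically by \citet{bobbia}. The benefit of the absolute values is that the three limits \eqref{three} all follow from one estimate.

\section{Conclusion and perspectives}\label{sec4}

The data tilting statistic equals the squared self-normalized sum $S^2/V$ up to the explicit relative error $\eta$. Its $\chi^2_1$ limit is then a consequence of the central limit theorem for exponential variables.

Theorem~\ref{main} concerns complete data. The two corollaries of \citet{adb} on censored data involve other statistics, are not derived from that theorem, and are not examined here. Since Lemma~\ref{lem1} holds for arbitrary real numbers, it would calibrate a tilting statistic under censoring or serial dependence as soon as the limits \eqref{three} were proved for the corresponding scores.

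\section{Appendix: Proof of the lemmas and the theorem}

\begin{proof}[Proof of Lemma \ref{lem1}]
Write $r_i=nw_i$, so that $n\DD(w)=\sum r_i\log r_i$. Call $r$ \emph{feasible} if $r_i\ge0$, $\sum r_i=n$ and $\sum r_ig_i=0$. The definition of $v$ gives
\[
\sum v_i=0,\qquad \sum v_ig_i=-S,\qquad \sum v_i^2=S^2/V .
\]
Thus $(1+v_i)_i$ is feasible. Its entries are positive and $g\neq0$, so the $g_i$ take both signs. Hence $c\mapsto\sum g_ie^{cg_i}$ increases strictly and continuously from $-\infty$ to $+\infty$, and has exactly one zero. The condition $\sum e^{b+cg_i}=n$ then determines $b$.

Let $h_i$ be any affine function of $g_i$. The sum $\sum r_ih_i$ is the same for all feasible $r$, so it equals $\sum(1+v_i)h_i$. By convexity, $r_i\log r_i\ge r_ih_i+r_i-e^{h_i}$, with equality at $r_i=e^{h_i}$. Summing, we get
\begin{equation}\label{dual}
\sum r_i\log r_i\ \ge\ \sum\big\{(1+v_i)h_i+1-e^{h_i}\big\}\qquad\text{for every feasible }r.
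\end{equation}
For $h_i=b+cg_i$, equality holds at the feasible vector $r_i=e^{b+cg_i}$, which is therefore a minimizer.

Now take $h_i=v_i$ in \eqref{dual} for a lower bound, and $r_i=1+v_i$ for an upper bound. As $\sum v_i=0$,
\[
\sum\big\{v_i^2-(e^{v_i}-1-v_i)\big\}\ \le\ \frac{\LL}{2}\ \le\ \sum\big\{(1+v_i)\log(1+v_i)-v_i\big\}.
\]
For $|x|<1$, both
\[
e^x-1-x=\sum_{j\ge2}\frac{x^j}{j!}\qquad\text{and}\qquad (1+x)\log(1+x)-x=\sum_{j\ge2}\frac{(-x)^j}{j(j-1)}
\]
are at most $(x^2+|x|^3)/2$, because $\sum_{j\ge3}\frac1{j!}\le\sum_{j\ge3}\frac1{j(j-1)}=\frac12$. Hence $|\LL-\sum v_i^2|\le\sum|v_i|^3\le\eta\sum v_i^2$, which is \eqref{sand}.
\end{proof}

The next proof uses two standard facts about regular variation.
\begin{itemize}
\item[\textbf{F1}:] $A(tx)/A(t)\to x^\beta$ as $t\to\infty$, uniformly for $x$ in compact subsets of $(0,\infty)$ \citep[Theorem B.1.4]{dhf}.
\item[\textbf{F2}:] Under \eqref{soc} there is a function $A_0\sim A$ such that, for each $\varepsilon>0$, all sufficiently large $t$ and all $x\ge1$,
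\[
\left|\frac{\log U(tx)-\log U(t)-\alpha_0^{-1}\log x}{A_0(t)}-\frac{x^\beta-1}{\beta}\right|\le\varepsilon x^{\beta+\varepsilon}.
\]
This is the inequality of \citet{drees} for the function $\log U(t)-\alpha_0^{-1}\log t$ \citep[Theorem B.2.18]{dhf}.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem2}]
Put $a(t)=2\alpha_0|A(t)|$. For $x\ge1$ we have $0\le(x^\beta-1)/\beta\le\log x\le\sqrt x$. So \textbf{F2} with $\varepsilon=1/2$ gives a $t_0$ such that
\begin{equation}\label{potter}
\Big|\alpha_0\log\frac{U(tx)}{U(t)}-\log x\Big|\le a(t)\sqrt x\qquad(t\ge t_0,\ x\ge1).
\end{equation}
We take $t_0$ large enough that also $U(t)>0$ and $0<a(t)<\log2$ for $t\ge t_0$.

Construct the sample as $X_i=U(Y_i)$, where the $Y_i$ are independent and $\PP(Y_i>y)=1/y$ for $y\ge1$. Let $\tau=Y_{n,n-k}$, so that $X_{n,n-k}=U(\tau)$. For fixed $s>0$ and large $n$, the number of $Y_i$ above $sn/k$ is binomial with mean $k/s$. Chebyshev's inequality therefore gives $k\tau/n\to1$ in probability. By \textbf{F1} and the assumptions on $k$,
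\begin{equation}\label{tau}
\PP(\tau\ge t_0)\to1\qquad\text{and}\qquad\sqrt k\,a(\tau)\xrightarrow{\ \PP\ }0.
\end{equation}

List first, in their original order, the $k$ observations with $Y_i>\tau$. Then $g_i(\alpha_0)=0$ for $i>k$. Given their original labels and the other $n-k$ values, $Y_1,\ldots,Y_k$ are independent Pareto variables conditioned to exceed $\tau$. So the ratios $R_i=Y_i/\tau$, $i\le k$, are independent of each other and of $\tau$, with $\PP(R_i>y)=1/y$. Set $\xi_i=\log R_i-1$.

Condition on $\tau\ge t_0$ and on its value, and write $a=a(\tau)$. For $i\le k$ we have
$g_i(\alpha_0)=\alpha_0\log\{U(\tau R_i)/U(\tau)\}-\delta_i$, since the logarithm vanishes when $\delta_i=0$. By \eqref{potter},
\[
|g_i(\alpha_0)-\xi_i|\le a\sqrt{R_i}+(1-\delta_i).
\]
The first term has conditional mean $2a$. The second term accounts for ties with the threshold. At $x=e^{2a}$, inequality \eqref{potter} gives $\alpha_0\log\{U(\tau x)/U(\tau)\}\ge 2a-ae^a>0$. As $U$ is non-decreasing, $\delta_i=0$ forces $R_i<e^{2a}$, which has conditional probability at most $2a$. Hence
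\[
\EE\Big[\frac1{\sqrt k}\sum_{i=1}^k|g_i(\alpha_0)-\xi_i|\ \Big|\ \tau\Big]\le4\sqrt k\,a(\tau)\qquad\text{on }\{\tau\ge t_0\}.
\]
The lemma follows from \eqref{tau} and the conditional Markov inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The statement does not depend on the labelling of the sample, so we use the construction of Lemma~\ref{lem2}. Write $g_i=g_i(\alpha_0)$ and $M=\max_i|g_i|$, and let $S$, $V$ and $\eta$ be as in Lemma~\ref{lem1}. We claim that
\begin{equation}\label{three}
\frac S{\sqrt k}\xrightarrow{\ \mathcal D\ }\mathcal N(0,1),\qquad
\frac1k\sum_{i=1}^n g_i^2\xrightarrow{\ \PP\ }1,\qquad
\frac M{\sqrt k}\xrightarrow{\ \PP\ }0.
\end{equation}
For the vector $(\xi_1,\ldots,\xi_k,0,\ldots,0)$ in place of $g$, these limits follow from the central limit theorem, the law of large numbers, and the bound $\PP(\max_i|\xi_i|>x)\le ke^{-x}$ for $x\ge1$. The sums, the Euclidean norms and the maximum norms of the two vectors each differ by at most $\sum_{i\le k}|g_i-\xi_i|=o_\PP(\sqrt k)$. This proves \eqref{three}.

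Since $V=\sum g_i^2-S^2/n$, it follows that $V/k\to1$ and $\eta\le2|S|M/V\to0$ in probability. So Lemma~\ref{lem1} applies with probability tending to one. It provides the unique multipliers $\lambda_1=-1-b$ and $\lambda_2=-\alpha_0c$, shows that their weights attain the minimum, and gives
\[
\LL(\alpha_0)=\big(1+o_\PP(1)\big)\frac{S^2}{V}\xrightarrow{\ \mathcal D\ }\chi^2_1.\qedhere
\]
\end{proof}

\end{document}
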